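# Ordering from a Protection Curve Is the Asymptotically Fastest Safe Way to Learn from Censored Demand

Claude

*Autonomous unpublished manuscript*

**Problem definition.** A firm repeatedly stocks one or more items, faces bounded i.i.d. demand, and observes only sales. It knows that the demand distribution lies in a given weakly closed class, such as one defined by the shape of the density. A policy is safe if, with probability at least $1-\omega$, it never orders more than the larger of the incumbent and the optimal quantity. We ask how far and how fast a safe policy can move toward the optimum.

**Academic/Practical relevance.** Ordering from a valid protection curve is safe, but cautious orders also censor the data behind the next curve. Optimality results for robust decisions with exogenous data do not address this feedback.

**Methodology.** We combine sequentially valid ambiguity sets, a monotone fixed-point equation, and a queueing argument that bounds all competing policies.

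**Results.** For every closed class and every distribution in it, we identify the highest order that can be reached safely, and we show that a protection-curve policy converges to it with probability at least $1-\omega$. As $\omega\to0$, on the time scale $\log(1/\omega)$, this policy follows a deterministic path that no safe policy can overtake for any item. It thus minimizes regret to first order at all horizons on this scale, provided the incumbent order is not above the optimum. For one item with a bounded density known to be non-increasing, the limiting growth rate from a small incumbent order is $\mathrm{Li}_2(\tau)/\log(1/\omega)$ per period, where $\tau$ is the service ratio and $\mathrm{Li}_2$ is the dilogarithm.

**Managerial Insights.** At high confidence levels, no safe experimentation improves on robust ordering to first order. Whether learning is complete depends on the shape information. With a fixed partition and a continuous density, monotonicity alone stalls orders at the first peak between the incumbent and the optimum, while concavity on one side of each peak removes the obstacle.

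**Key words:** Robust optimization; newsvendor; censored demand; non-parametric information; safe learning

## 1. Introduction

A newsvendor with price $p$ and unit cost $c$ maximizes expected profit by stocking the $\tau$-quantile of demand, where $\tau=1-c/p$. When the distribution is unknown, Scarf (1958) guards against the worst case with given mean and variance. Xu et al. (2022) use the shape of the density instead. They divide the support into monotone, convex and concave pieces, build a *protection curve* that the true distribution stochastically dominates, and stock the critical quantile of that curve. They close by observing that such a curve remains protective when it is built from censored data.

That observation concerns one decision. A firm that uses the method every period creates a loop: the curve sets the order, the order censors demand, and the resulting sales set the next curve. Because the order stays below the optimum, the firm never sees the part of the distribution that it is trying to reach. Does the loop arrive at the optimal order? Could a forward-looking policy with the same guarantee arrive sooner? This paper answers both questions for bounded i.i.d. demand, any number of items, and any weakly closed information class.

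First, we characterize what can be learned safely. A *trap* is an order at which unlimited sales data would not justify raising any item. Safe policies pass the least trap only with small probability, and a policy that orders from a sequentially updated protection curve converges to it with probability at least $1-\omega$ (Theorem 1).

Second, and most importantly, we prove that this myopic policy is the fastest safe learner as $\omega\to0$ (Theorem 2). Its orders follow the least solution of an explicit equation, and the probability that any other safe policy gets ahead of that solution tends to zero. One policy is therefore best for every true distribution, every item, and every horizon proportional to $\log(1/\omega)$. The class need not be convex or parametric, and it may link the items through arbitrary joint restrictions.

Third, we determine which of the partitioning methods of Xu et al. (2022) permit complete learning for one item with a continuous density, and we treat three common shapes with unknown knots. In contrast, finitely many exact moments leave a trap strictly below the optimum when demand has a density bounded below on some box above the optimum.

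Lastly, we compute the optimal speed for one item under non-increasing and concave densities. The initial growth rate is a dilogarithm of the service ratio.

Section 2 discusses related work, and Section 3 defines the policy. Section 4 states the two theorems, Section 5 applies them, and Section 6 gives an example at a fixed confidence level. Section 7 concludes. Proofs appear in the Appendix.

## 2. Literature Review

One stream of research studies learning from censored demand. In Bayesian models, Lariviere and Porteus (1999) and Ding et al. (2002) explain why a firm should stock extra units to gain information. Huh and Rusmevichientong (2009), Huh et al. (2011), and Besbes and Muharremoglu (2013) develop non-parametric policies, which are free to order above the optimum. Hssaine and Sinclair (2024), Kumar and Mouchtaki (2026), and Chen et al. (2026) quantify what can be decided from a fixed censored data set. Marla et al. (2026) show that shape restrictions reduce the analogous ambiguity for censored bids. Here the censoring levels are chosen sequentially, and each must be justified by earlier sales.

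A second stream asks when robust optimization is statistically optimal. Van Parys et al. (2021) and Sutter et al. (2024) show that ambiguity sets based on large-deviation rates give the least conservative decisions with a prescribed exponential guarantee. Their data do not depend on the decisions. Theorem 2 is a counterpart in which each decision determines what is observed next.

A third stream concerns safe experimentation. Eichhorn and Zacks (1973) and Zacks et al. (1998) escalate doses subject to overdose control and prove optimality properties in parametric and Bayesian models. Taking the largest certified action is their principle. Sui et al. (2015) define a safely reachable set under Lipschitz and kernel assumptions and bound the time needed to explore it. Our least trap plays the role of that set. To our knowledge, a matching characterization of the whole optimal trajectory for general non-parametric classes has not been given.

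Several tools are classical. The ambiguity set uses test martingales in the manner of Robbins (1970). The lower bound uses change of measure as in Chernoff (1959) and Lai and Robbins (1985), with the added difficulty that evidence must be collected before an action becomes available. Our queueing argument for this step is a form of the rising sun lemma of Riesz (1932).

## 3. Safe Policies, Ambiguity Set and Protection Curve

### 3.1. Model

There are $d$ items. Demand vectors $Z_1,Z_2,\ldots$ are i.i.d. with distribution $F$ on $\mathcal Z=[0,\bar z]^d$. The bound $\bar z$ is the largest feasible order, so larger demand can be recorded as $\bar z$. Vector inequalities, infima, $\wedge$ and $\vee$ are coordinatewise. Item $i$ has price $p_i$, cost $c_i\in(0,p_i)$, and service ratio $\tau_i=1-c_i/p_i$. For a distribution $G$ with marginal distribution functions $G_i$, the expected profit and the smallest optimal order are

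$$\Pi(q,G)=\sum_{i=1}^d\Big(p_i\int_0^{q_i}(1-G_i(z))\,dz-c_iq_i\Big),\qquad q_i^*(G)=\min\{z:G_i(z)\ge\tau_i\}.$$

We write $q^*=q^*(F)$. In period $t$, a possibly randomized policy chooses $q_t\in\mathcal Z$ from the history and observes the sales $Y_t=Z_t\wedge q_t$. Let $G^q$ denote the law of $Z\wedge q$ when $Z\sim G$.

The firm knows that $F\in\mathcal C$. Throughout, the *information class* $\mathcal C$ is closed under weak convergence, and hence compact. An incumbent order $q_0\in\mathcal Z$ is always permitted, so the *ceiling* under $G$ is $b(G)=q_0\vee q^*(G)$.

**Definition 1.** Let $\omega\in(0,1)$. A policy is *$\omega$-safe* if $\mathbb P_G\{q_t\le b(G)\text{ for all }t\}\ge1-\omega$ for every $G\in\mathcal C$. It is *$\omega$-safe in each period* if $\mathbb P_G\{q_t\le b(G)\}\ge1-\omega$ for every $t$ and every $G\in\mathcal C$.

In cumulative form, a protection curve for item $i$ is a distribution function $H\ge F_i$. Its $\tau_i$-quantile is at most $q_i^*$. Definition 1 therefore covers every method that orders the critical quantiles of curves that are jointly valid with probability $1-\omega$.

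### 3.2. The protection policy

Let $L=\log(1/\omega)$, and let $\varphi_1,\varphi_2,\ldots$ list the polynomials in $(q,y)$ with rational coefficients. Each polynomial compares the observed sales with those predicted by $G$ through

$$S_{t,j}(G)=\sum_{u=1}^t\Big[\varphi_j(q_u,Y_u)-\log\int e^{\varphi_j(q_u,y)}\,G^{q_u}(dy)\Big].$$

The distribution ambiguity sets are $\mathcal P_0=\mathcal C$ and

$$\mathcal P_t=\{G\in\mathcal C:\ S_{u,j}(G)\le L+\log(j(j+1))\ \text{ for all }1\le j\le u\le t\}.\tag{1}$$

The protection curve of item $i$ is $H_{t,i}(z)=\max_{G\in\mathcal P_t}G_i(z)$. The *protection policy* orders the larger of the incumbent quantity and the critical quantile of this curve, that is,

$$q_{t+1}=\inf_{G\in\mathcal P_t}b(G).\tag{2}$$

If $\mathcal P_t$ is empty, it repeats the last order. The sets shrink, so the orders never decrease. Each set adds finitely many convex constraints to $\mathcal C$.

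**Proposition 1.** *For every $F\in\mathcal C$, with probability at least $1-\omega$, we have $F\in\mathcal P_t$ for all $t$. On this event, $H_{t,i}\ge F_i$ and $q_t\le b(F)$ for all $t$ and $i$. In particular, the protection policy is $\omega$-safe.*

On the same event, the profit computed from the protection curves bounds the true expected profit from below. If $q_0\le q^*$, the true expected profit also never falls from one period to the next.

## 4. Reach and Speed of Safe Policies

### 4.1. Traps

Unlimited sales data at an order $y$ reveal $F^y$ and nothing more. The largest order that they justify is

$$\Psi(y)=\inf\{b(G):G\in\mathcal C,\ G^y=F^y\}.$$

**Definition 2.** An order $y$ is a *trap* if $\Psi(y)\le y$.

**Theorem 1.** *For every $F\in\mathcal C$ there is a least trap $r$, and $q_0\le r\le b(F)$. For every $\omega\in(0,1)$:*

1. *Under any $\omega$-safe policy, $q_t\le r$ for all $t$ with probability at least $1-d\omega$.*
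2. *Under the protection policy, $q_t\uparrow r$ with probability at least $1-\omega$.*

*Moreover, if $r_i<q_i^*$, then the $i$th marginal of some $G\in\mathcal C$ agrees with $F_i$ on $[0,r_i)$ and has an atom at $r_i$.*

Learning can thus stop short only where the class allows a concentration of demand to hide at the current stock level.

### 4.2. Optimality of the protection policy

One period at order $q$ supplies, on average, the evidence

$$K(q,G)=\mathrm{KL}(F^q\,\|\,G^q)\in[0,\infty]$$

against $G$, where KL is the Kullback–Leibler divergence. Measure time in units of $L$ periods. For a non-decreasing path $\gamma:[0,\infty)\to\mathcal Z$, define

$$\mathcal A_s(\gamma)=\Big\{G\in\mathcal C:\int_0^sK(\gamma(v),G)\,dv\le1\Big\},\qquad \Phi(\gamma)(s)=\inf_{G\in\mathcal A_s(\gamma)}b(G).$$

The set $\mathcal A_s(\gamma)$ contains the distributions that the path has not yet ruled out.

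**Proposition 2.** *There is a least non-decreasing path $\Gamma$ with $\Gamma\ge\Phi(\Gamma)$. It is left-continuous, tends to $r$ as $s\to\infty$, and satisfies*

$$\Gamma(s)=\inf\Big\{b(G):G\in\mathcal C,\ \int_0^sK(\Gamma(v),G)\,dv\le1\Big\}.\tag{3}$$

*Each coordinate of the infimum is attained.*

Theorem 2 is the main result.

**Theorem 2.** *Let $\mathcal C$ be any weakly closed class and let $F\in\mathcal C$. As $\omega\to0$:*

1. *For all $s>0$ and $\eta>0$, the protection policy satisfies*
$$\mathbb P_F\{q_{\lceil sL\rceil}\ge\Gamma(s)-\eta\mathbf 1\}\to1.$$
2. *For all $0<s<s'$,*
$$\sup_\pi\ \mathbb P_F^\pi\{q_t\not\le\Gamma(s')\text{ for some }t\le\lceil sL\rceil\}\to0,$$
*where the supremum is over all policies that are $\omega$-safe in each period.*

In particular, the protection orders $q_{\lceil sL\rceil}$ converge in probability to $\Gamma(s)$ at every continuity point $s>0$. The competitors in part 2 may be designed for the true $F$, for one item, and for one deadline. They still cannot get ahead of the protection policy, which is given none of these.

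Let $R_n(\pi)=E_F\sum_{t\le n}[\Pi(q^*,F)-\Pi(q_t,F)]$ be the regret of policy $\pi$.

**Corollary 1.** *Suppose $q_0\le q^*$. For every $s>0$,*

$$\lim_{\omega\to0}\ \inf_\pi\frac{R_{\lceil sL\rceil}(\pi)}{L}=\int_0^s\big[\Pi(q^*,F)-\Pi(\Gamma(v),F)\big]\,dv,$$

*where the infimum is over policies that are $\omega$-safe in each period. The protection policy attains this limit for all $s$.*

## 5. Value of Non-parametric Information under Censoring

Except in Section 5.3, we take $d=1$ and $0<q_0<q^*<\bar z$. A distribution *has a continuous density* if its restriction to $[0,\bar z)$ has a density that is continuous on $[0,\bar z]$. Any remaining mass lies at $\bar z$.

### 5.1. Fixed partitioning

Divide $[0,\bar z]$ into finitely many known cells. Label each cell non-decreasing or non-increasing, and optionally also convex or concave. The cell probabilities are unknown. A *peak* is a knot with a non-decreasing cell on its left and a non-increasing cell on its right. It is *bare* if neither cell is labeled concave.

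**Proposition 3.** *Let $\mathcal C$ be the closure of the distributions with continuous densities that obey the labels, and let $F$ be one of these distributions. Then $r$ is the smallest bare peak in $[q_0,q^*)$ if one exists, and $r=q^*$ otherwise.*

Under the monotone partitioning of Xu et al. (2022), every peak is bare. Their semi-full and full partitioning remove the obstacle at each peak from which the density descends concavely. Under censoring, the choice of method can therefore decide whether the firm suffers a permanent loss.

### 5.2. Unknown partitions

Now suppose that the knots must be learned. A density is *unimodal* if it is non-decreasing up to some $m$ and non-increasing afterward. It is *bell-shaped* if, in addition, for some $a\le m\le a'$, it is convex on $[0,a]$, concave on $[a,m]$ and on $[m,a']$, and convex on $[a',\bar z]$.

**Proposition 4.** *Let $\mathcal C$ be the closure of the distributions with continuous densities of one shape in Table 1, and let $F$ have such a density $f$. Then $r=q_0$ under the listed condition, and $r=q^*$ otherwise.*

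**Table 1. When safe orders cannot leave the incumbent level**

| Known shape | Condition for $r=q_0$ |
|---|---|
| unimodal | $f$ is non-decreasing on $[0,q_0]$ |
| bell-shaped | $f$ is non-decreasing and convex on $[0,q_0]$ |
| log-concave | $F(q_0)=0$ |

For these shapes, learning is complete once the incumbent order lies beyond the mode, the first inflection, or the bottom of the support, respectively. The negative conclusions of Propositions 3 and 4 also hold if safety is required only for continuous densities (Appendix A.6).

### 5.3. Comparison with parametric information

The next result allows any number of items and covers exact means, variances and covariances.

**Proposition 5.** *Let $\mathcal C$ consist of all distributions on $\mathcal Z$ whose mixed moments of degree at most $m$ equal those of $F$. Suppose that $q_{0,i}<q_i^*$ for all $i$, and that $F$ dominates a positive multiple of Lebesgue measure on a nondegenerate box in $\prod_i(q_i^*,\bar z]$. Then $r_i<q_i^*$ for every $i$, however large $m$ is.*

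### 5.4. Explicit speeds

For $\alpha\ge1$, define $G_x(z)=\min\{\tau(z/x)^\alpha,1\}$ on $[0,\bar z)$. Consider closed classes such that

$$G(z)/z^\alpha\text{ is non-increasing on }(0,\bar z)\text{ for all }G\in\mathcal C,\qquad G_x\in\mathcal C\text{ for all }x\in(0,\bar z).\tag{4}$$

The closure of the non-increasing densities satisfies (4) with $\alpha=1$. The closure of the densities $g$ that are concave on an unknown interval $[0,e]$ and zero afterward satisfies it with $\alpha=2$, because $g(z)/z$ is then non-increasing.

Condition (4) excludes interior atoms, so $r=q^*$. For $x\in[q_0,q^*)$, let $\Theta(x)=\sup\{s:\Gamma(s)\le x\}$. By Theorem 2, the fastest safe passage above $x$ takes $(\Theta(x)+o(1))L$ periods. Write $\mathrm{kl}(a,a')$ for the divergence between Bernoulli laws with means $a$ and $a'$, and $\mathrm{Li}_2(\tau)=\sum_{n\ge1}\tau^n/n^2$.

**Proposition 6.** *Suppose (4) holds and $F\in\mathcal C$.*

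1. *If $F$ has a bounded density on $[0,\bar z)$, then for fixed $x\in(0,q^*)$,*
$$\Theta(x)\sim\frac{\alpha\log(1/q_0)}{\mathrm{Li}_2(\tau)}\quad\text{as }q_0\to0.$$
2. *If $F=G_{q^*}$, then for every $x\in[q_0,q^*)$,*
$$\int_0^{\Theta(x)}\mathrm{kl}\Big(F(\Gamma(v)),\frac{\tau F(\Gamma(v))}{F(x)}\Big)dv=1.$$
3. *If $\mathcal C$ consists of all distribution functions concave on $[0,\bar z)$, and the density of $F$ is continuous and positive at $q^*$, then*
$$\Theta(x)\sim\frac{2\tau(1-\tau)}{(\tau-F(x))^2}\quad\text{as }x\uparrow q^*.$$

By part 1, knowing that the density is non-increasing permits twice the initial growth rate that concavity permits. The expression in part 3 is asymptotic to $1/\mathrm{kl}(F(x),\tau)$, the scaled time needed to certify $F(x)<\tau$ from uncensored demand. In that case, censoring has no first-order effect on the final approach.

## 6. A Closed-form Example

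The dilogarithm also appears at a fixed confidence level. Fix $\rho>1$, and put $\beta=\rho^{-\alpha}$ and $n_0=\lceil1/(1-\beta)\rceil$. The *geometric ramp* orders $q_0$ for $n_0$ periods. It then multiplies the order by $\rho$ each period, up to $\bar z$, as long as every period has sold out. After the first leftover, it holds the order fixed.

**Proposition 7.** *Under (4), the geometric ramp is $\omega$-safe if $\mathrm{Li}_2(\tau\beta)\ge L\log(1/\beta)$.*

For example, take a non-increasing density, $\tau=0.8$ and $\omega=0.05$. After five sell-outs, the firm can raise its order by 28% per period until the first leftover. The chance that it ever raises the order past the optimum is at most 5%.

## 7. Concluding Remarks

A protection curve is designed to guard a single decision. When it is built from the sets (1), repeating that decision also solves the safe learning problem: the orders reach the least trap, and they do so at the optimal speed as $\omega\to0$. The reason is that larger orders are more informative, so the largest order justified today is also the best preparation for tomorrow.

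The speed result has limits. It is asymptotic in $\omega$ for each fixed $F$, and it concerns horizons proportional to $\log(1/\omega)$. The polynomial tests were chosen for generality, and we make no claim about their computational cost or their speed at moderate $\omega$. Safety and Theorem 1 hold at every confidence level.

## Appendix: Proofs

### A.1. Two lemmas and Proposition 1

We use the Donsker–Varadhan formula (Dupuis and Ellis 1997, Lemma 1.4.3). On a compact metric space,

$$\mathrm{KL}(P\|Q)=\sup_{g\text{ continuous}}\{E_Pg-\log E_Qe^g\}.\tag{5}$$

**Lemma 1.** *The function $K$ is jointly lower semicontinuous and non-decreasing in $q$. Hence $q^n\uparrow q$ implies $K(q^n,G)\uparrow K(q,G)$. If nonempty compact sets $\mathcal A_n\subseteq\mathcal C$ decrease to $\mathcal A$, then $\min_{\mathcal A_n}b_i\uparrow\min_{\mathcal A}b_i$, and these minima exist.*

*Proof.* The map $(q,G)\mapsto G^q$ is weakly continuous, so (5) expresses $K$ as a supremum of continuous functions. If $q\le q'$, then $Z\wedge q$ is a function of $Z\wedge q'$, and data processing gives monotonicity.

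The set $\{G:G_i(x)\ge\tau_i\}$ is closed, so $b_i$ is lower semicontinuous and the minima exist. Let $m$ be their limit. The compact sets $\mathcal A_n\cap\{b_i\le m\}$ are nonempty and nested, so they have a common point. ∎

For $M>0$, define

$$\kappa_M(q,G)=\inf_{x\in\mathcal Z}\{K(x,G)+M\|(q-x)^+\|_1\}.$$

This is finite because $K(0,G)=0$. It is continuous in $q$ because

$$\kappa_M(q,G)\le\kappa_M(q',G)+M\|(q-q')^+\|_1.\tag{6}$$

The infimum may be restricted to $x\le q$, so lower semicontinuity gives $\kappa_M\uparrow K$ as $M\to\infty$.

Let $D_j(q,G)=E_F\varphi_j(q,Z\wedge q)-\log E_Ge^{\varphi_j(q,Z\wedge q)}$. Then

$$S_{t,j}(G)=W_{t,j}+\sum_{u\le t}D_j(q_u,G),\tag{7}$$

where $W_{t,j}$ does not depend on $G$ and is a martingale under $F$. Its increments are bounded by a constant depending only on $j$. By Azuma's inequality, $W_{t,j}/t\to0$ almost surely, and also in probability uniformly over policies.

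**Lemma 2.** *For $G\in\mathcal C$ and $M,\varepsilon>0$, there are an index $j$ and a neighborhood $U$ of $G$ such that $D_j(q,G')\ge\kappa_M(q,G)-\varepsilon$ for all $q\in\mathcal Z$ and $G'\in U$.*

*Proof.* By (5), each $x\in\mathcal Z$ has a continuous $g_x$ such that

$$E_Fg_x(Z\wedge q)-\log E_Ge^{g_x(Z\wedge q)}>\kappa_M(q,G)-\varepsilon/2$$

at $q=x$. By continuity, this holds for $q$ in a neighborhood of $x$. Take a finite subcover with centers $x_l$ and a subordinate continuous partition of unity $\chi_l$. The left side is concave in the test function, so the inequality holds at every $q$ for $\varphi(q,y)=\sum_l\chi_l(q)g_{x_l}(y)$.

Choose $\varphi_j$ uniformly within $\varepsilon/8$ of $\varphi$. This changes the left side by at most $\varepsilon/4$. Uniform continuity of $D_j$ on $\mathcal Z\times\mathcal C$ supplies $U$. ∎

*Proof of Proposition 1.* Under $F$, the process $e^{S_{t,j}(F)}$ is a nonnegative martingale with mean one. By Ville's inequality, it ever exceeds $j(j+1)/\omega$ with probability at most $\omega/(j(j+1))$. These bounds sum to $\omega$. The other claims follow from the definitions. ∎

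### A.2. Proof of Theorem 1

The set $\{G\in\mathcal C:G^y=F^y\}$ is compact, contains $F$, and shrinks as $y$ increases. Thus $\Psi$ is non-decreasing, $\Psi\ge q_0$, and $b(F)$ is a trap. Let $r$ be the infimum of all traps. For each trap $y$, we have $\Psi(r)\le\Psi(y)\le y$. Hence $\Psi(r)\le r$, so $r$ is the least trap.

For each $i$, choose $G\in\mathcal C$ with $G^r=F^r$ and $b_i(G)\le r_i$. Until the first order outside $[0,r]$, the history has the same law under $F$ and $G$. The event that this order exists and exceeds $r_i$ in coordinate $i$ is unsafe under $G$. It therefore has probability at most $\omega$ under both laws. Summing over $i$ proves part 1.

If $r_i<q_i^*$, the same $G$ satisfies $G_i(r_i)\ge\tau_i>F_i(r_i-)=G_i(r_i-)$. This proves the last assertion.

For part 2, work on the event that $F\in\mathcal P_t$ for all $t$ and $W_{t,j}/t\to0$ for all $j$. If $q_1,\ldots,q_t\le r$, every $G\in\mathcal C$ with $G^r=F^r$ has the same statistics as $F$ and lies in $\mathcal P_t$. Thus $q_{t+1}\le\Psi(r)\le r$. By induction, $q_t\uparrow y$ for some $y\le r$.

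If $G^y\ne F^y$, then $\kappa_M(y,G)>0$ for some $M$. By Lemma 2, (6) and (7), some $S_{t,j}(G)$ grows linearly, so $G$ is eventually removed. Lemma 1 now gives $y=\inf_{\cap_t\mathcal P_t}b\ge\Psi(y)$. Hence $y$ is a trap, and $y=r$. ∎

### A.3. Proof of Proposition 2

For $h=2^{-m}$, define recursively

$$a_n=\inf\Big\{b(G):G\in\mathcal C,\ h\sum_{l<n}K(a_l,G)\le1\Big\},\quad n\ge0,\qquad\gamma_h(s)=a_{\lfloor s/h\rfloor}.\tag{8}$$

The value $\Phi(\gamma)(s)$ is non-decreasing in $s$ and in $\gamma$, and it depends only on $\gamma$ before time $s$. Induction over grid points therefore gives $\gamma_{h/2}\ge\gamma_h$. It also gives $\gamma\ge\gamma_h$ for every non-decreasing $\gamma$ with $\gamma\ge\Phi(\gamma)$.

Let $\Gamma=\lim_m\gamma_{2^{-m}}$. By Lemma 1 and monotone convergence, the compact sets $\mathcal A_{h\lfloor s/h\rfloor}(\gamma_h)$ decrease to $\mathcal A_s(\Gamma)$. All of them contain $F$. Lemma 1 gives (3) and attainment, and the preceding paragraph gives minimality. Since $\mathcal A_v(\Gamma)\downarrow\mathcal A_s(\Gamma)$ as $v\uparrow s$, the path is left-continuous.

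The constant path $r$ satisfies $r\ge\Phi(r)$, so $y=\lim_{s\to\infty}\Gamma(s)\le r$. Any $G\in\bigcap_s\mathcal A_s(\Gamma)$ makes the non-decreasing function $K(\Gamma(\cdot),G)$ integrable on $[0,\infty)$, and hence zero. Thus $G^y=F^y$. Lemma 1 gives $y\ge\Psi(y)$, so $y=r$. ∎

### A.4. Proof of Theorem 2, part 1

Fix $h$, take $a_n$ from (8), and put $t_n=\lfloor nhL\rfloor$. We prove by induction that

$$\mathbb P_F\{q_{t_n+1}\ge a_n-\eta\mathbf 1\}\to1\quad\text{for every }\eta>0.\tag{9}$$

For $n=0$, we have $q_1=a_0$. Assume (9) up to $n$, and consider the compact set

$$\mathcal B=\{G\in\mathcal C:b_i(G)\le a_{n+1,i}-\eta\text{ for some }i\}.$$

Each $G\in\mathcal B$ satisfies $h\sum_{l\le n}K(a_l,G)>1$. Choose $M$ and $\varepsilon$ with

$$\lambda:=h\sum_{l\le n}[\kappa_M(a_l,G)-3\varepsilon]>1,$$

and take $j$ and $U$ from Lemma 2.

With probability tending to one, $|W_{t_{n+1},j}|\le\varepsilon t_{n+1}$, and $q_t\ge a_l-\frac{\varepsilon}{Md}\mathbf 1$ for all $l\le n$ and $t>t_l$. The second statement uses the induction hypothesis and the monotonicity of the orders. By (6) and (7), every $G'\in U$ then has

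$$S_{t_{n+1},j}(G')\ge\sum_{l\le n}(t_{l+1}-t_l)[\kappa_M(a_l,G)-3\varepsilon]=\lambda L+O(1).$$

For large $L$, this excludes all of $U$ from $\mathcal P_{t_{n+1}}$. Finitely many such neighborhoods cover $\mathcal B$. Thus, with probability tending to one, $\mathcal P_{t_{n+1}}$ misses $\mathcal B$ and contains $F$. This proves (9) for $n+1$.

Given $s$ and $\eta$, left-continuity and the construction of $\Gamma$ provide $s_1<s$ and $h$ with $\gamma_h(s_1)\ge\Gamma(s)-\frac\eta2\mathbf 1$. Apply (9) with $n=\lfloor s_1/h\rfloor$ and tolerance $\eta/2$, noting that $t_n+1\le\lceil sL\rceil$ for large $L$. ∎

### A.5. Proofs of Theorem 2, part 2, and Corollary 1

It suffices to consider an arbitrary sequence $\omega\to0$ and, for each term, a policy that is $\omega$-safe in each period. Put $N=\lceil sL\rceil$, fix $\theta\in(s/s',1)$, and let $\varepsilon=(1-\theta)/4$.

*Step 1: a queue.* For each period $t\le N$, let $\sigma_t=\inf\{v\ge0:q_t\le\Gamma(v)\}$. Regard each period with $\sigma_t<\infty$ as a job that arrives at time $\sigma_t$ and requires service $1/(\theta L)$. A single server works through the jobs in order of arrival, without unnecessary idling. Let $J_t$ be the closed service interval of job $t$. These intervals have disjoint interiors, and $q_t\le\Gamma(v)$ for $v$ in the interior of $J_t$.

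Call $w$ *idle* if it lies in no $J_t$. In that case $J_t\subseteq[\sigma_t,w]$ whenever $\sigma_t\le w$. The times that are not idle have measure at most $N/(\theta L)$. For $w\in(0,s')$, define

$$E_w=\{w\text{ is idle, and }q_t\not\le\Gamma(w)\text{ for some }t\le N\}.$$

If some order up to period $N$ leaves $[0,\Gamma(s')]$, then $E_w$ occurs for every idle $w<s'$. By Fubini's theorem,

$$\Big(s'-\frac N{\theta L}\Big)\,\mathbb P_F\{q_t\not\le\Gamma(s')\text{ for some }t\le N\}\le\int_0^{s'}\mathbb P_F(E_w)\,dw.$$

The first factor tends to $s'-s/\theta>0$. By bounded convergence, it remains to show that $\mathbb P_F(E_w)\to0$ for each fixed $w$.

*Step 2: little evidence is collected before an idle time.* Fix $w$ and an item $i$. Let $E_{w,i}$ be the part of $E_w$ on which the first order outside $[0,\Gamma(w)]$ exceeds $\Gamma_i(w)$ in coordinate $i$. These $d$ events cover $E_w$.

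By (3), some $G\in\mathcal C$ has $b_i(G)=\Gamma_i(w)$ and $\int_0^wk(v)\,dv\le1$, where $k(v)=K(\Gamma(v),G)$. Given $\delta>0$, choose $\eta\in(0,w)$ with $\int_{w-\eta}^w(k(v)+1)\,dv\le\delta$. Put $y=\Gamma(w-\eta)$. Since $k$ is non-decreasing, $K(y,G)\le1/\eta$. Call period $u$ *low* if $q_u\le y$ and *high* otherwise. A high period has $\sigma_u\ge w-\eta$.

Suppose that $w$ is idle and $q_1,\ldots,q_t\le\Gamma(w)$. Then $K(q_u,G)\le\theta L\int_{J_u}k(v)\,dv$ for $u\le t$. Summing over the service intervals gives

$$\sum_{u\le t}K(q_u,G)\le\theta L,\qquad\sum_{u\le t,\ u\text{ high}}(K(q_u,G)+1)\le\delta L.\tag{10}$$

Let $T$ be the first $t\le N$ at which $q_t\not\le\Gamma(w)$ or (10) fails, with $T=N+1$ if there is none. Whether $T=t$ is known before $Y_t$ is observed. By the preceding paragraph,

$$E_{w,i}\subseteq A:=\{T\le N,\ q_{T,i}>\Gamma_i(w)\}.$$

Safety in each period gives $\mathbb P_G(A)\le N\omega$.

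*Step 3: change of measure.* For $u<T$, the divergence $K(q_u,G)$ is finite. Let $\ell_q=\log(dF^q/dG^q)$, chosen jointly measurable, and let $X_u=\ell_{q_u}(Y_u)$. The history up to the choice of $q_T$ has log-likelihood ratio $\Lambda=\sum_{u<T}X_u$. Therefore

$$\mathbb P_F(A)\le N\omega\,e^{(1-\varepsilon)L}+\mathbb P_F\{\Lambda>(1-\varepsilon)L\}.\tag{11}$$

The first term equals $Ne^{-\varepsilon L}$ and tends to zero.

*Step 4: the likelihood ratio.* Under $F^q$, the event $\{\ell_q<-a\}$ has probability at most $e^{-a}$. Hence $E_F\ell_q^+\le K(q,G)+1$ and $E_F(\ell_q^-)^2\le2$.

For $q\le y$, the variable $e^{\ell_q}$ is the conditional expectation of $e^{\ell_y}$ given $Z\wedge q$ under $G$. The function $x\mapsto x(\log x-M)^+$ is convex, so Jensen's inequality gives

$$E_F(\ell_q-M)^+\le E_F(\ell_y-M)^+\qquad(q\le y).$$

Because $K(y,G)<\infty$, we can fix $M>0$ so that the right side is at most $\delta$. With all sums restricted to $u<T$,

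$$\Lambda\le\sum_{\text{high}}X_u^++\sum_{\text{low}}(X_u-M)^++\sum_{\text{low}}\min\{X_u,M\}.$$

The first sum has expectation at most $\delta L$ by (10), and the second at most $\delta N$. The conditional means in the third sum add up to at most $\theta L$, again by (10). Its martingale part has variance at most $N(M^2+2)$. Since $1-\varepsilon=\theta+3\varepsilon$, the inequalities of Markov and Chebyshev yield

$$\mathbb P_F\{\Lambda>(1-\varepsilon)L\}\le\frac\delta\varepsilon+\frac{\delta N}{\varepsilon L}+\frac{N(M^2+2)}{\varepsilon^2L^2}.$$

By (11), $\limsup\mathbb P_F(E_{w,i})\le(1+s)\delta/\varepsilon$. The event $E_{w,i}$ does not depend on $\delta$, so its probability tends to zero. ∎

*Proof of Corollary 1.* We have

$$R_{\lceil sL\rceil}(\pi)/L=\int_0^sE_F[\Pi(q^*,F)-\Pi(q_{\lceil vL\rceil},F)]\,dv+O(1/L).$$

The profit is continuous and bounded. It is non-decreasing on $[0,q^*]$, and $\Gamma\le q^*$. At each continuity point $v>0$ of $\Gamma$, part 2 of Theorem 2 bounds the lower limit of the integrand from below by $\Pi(q^*,F)-\Pi(\Gamma(v),F)$. For the protection policy, the two parts give convergence to this value. There are only countably many discontinuities, so Fatou's lemma and bounded convergence finish the proof. ∎

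### A.6. Proofs of Propositions 3–5

For one item, $y\in[q_0,q^*)$ is a trap exactly when some $G\in\mathcal C$ agrees with $F$ on $[0,y)$ and has $G(y)\ge\tau$. Such a $G$ has an atom at $y$.

*Proof of Proposition 3.* Let $g$ be a continuous density that obeys the labels, and let $y\in(0,\bar z)$.

If $y$ is not a peak, the labels determine $a>0$ such that each $z$ near $y$ is an endpoint of an interval of length $a$ on which $g\ge g(z)$. Hence $g\le1/a$ near $y$. If $y$ is a peak next to a concave cell of length $a$, that cell has mass at least $a\,g(y)/2$. Hence $g\le2/a$ near $y$. Both bounds pass to weak limits and exclude an atom at $y$.

Now let $y\in[q_0,q^*)$ be a bare peak. On $[0,y]$, set $g_n(z)=f(z)+n^3(z-y+n^{-2})^+$, which adds mass $1/(2n)$. To the right of $y$, let $g_n$ fall linearly from $f(y)+n$ to zero, enclosing all the remaining mass, and then stay at zero. For large $n$, this density is continuous and obeys the labels. Its limit agrees with $F$ below $y$ and puts all other mass at $y$. Thus $y$ is a trap. ∎

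*Proof of Proposition 4.* Suppose the listed condition holds. Keep $f$ on $[0,q_0]$, let the density rise linearly on $[q_0,q_0+1/n]$, and let it fall linearly to zero at $q_0+2/n$. Choose the height so that the total mass is one. For large $n$, this density has the required shape, and its limit shows that $q_0$ is a trap.

Conversely, suppose $y\in[q_0,q^*)$ is a trap. Let densities $g_n$ of the given shape converge weakly to the corresponding $G$. The atom at $y$ gives points $x_n\to y$ with $g_n(x_n)\to\infty$. We show that the listed condition follows in each case.

- *Unimodal.* The modes satisfy $g_n(x_n)|x_n-m_n|\le1$, so $m_n\to y$. Signs of distributional derivatives pass to weak limits. Hence $f$ is non-decreasing on $[0,y]$.
- *Bell-shaped.* In addition, $g_n(m_n)(m_n-a_n)\le2$. The first knots $a_n$ thus tend to $y$, and $f$ is also convex on $[0,y]$.
- *Log-concave.* Suppose $F(y)>0$. There are then $y'<y$, $c>0$, and points $z_n\le y'$ with $g_n(z_n)\ge c$ for large $n$. Log-concavity gives $g_n\ge\sqrt{c\,g_n(x_n)}$ on the right half of $[z_n,x_n]$. The mass would tend to infinity, so $F(y)=0$. ∎

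In both constructions, the approximating distributions $G_n$ have continuous densities, $G_n^y\to F^y$ in total variation, and $\limsup_n b(G_n)\le y$. Suppose a policy is $\omega$-safe only for continuous densities of the given shape. Consider the event that its first order above $y$ occurs by period $N$ and exceeds $y+\eta$. This event has probability at most $\omega$ under $G_n$ for large $n$, and hence under $F$. Letting $N\to\infty$ and $\eta\to0$ shows that the policy passes $y$ with probability at most $\omega$.

*Proof of Proposition 5.* Let $y=q^*-\eta\mathbf 1\ge q_0$. Modify $Z\sim F$ by moving each coordinate in $[y_i,q_i^*]$ to $y_i$. This preserves $Z\wedge y$, fixes the given box $B$, and changes each moment by $O(\eta)$.

The Gram matrix of the monomials of degree at most $m$ on $B$ is invertible. We can therefore restore the moments by adding a signed polynomial density on $B$ of size $O(\eta)$ and total mass zero. For small $\eta$, the result is a probability distribution $G\in\mathcal C$. It satisfies $G^y=F^y$ and $G_i(y_i)=F_i(q_i^*)\ge\tau_i$ for all $i$. Hence $y$ is a trap. ∎

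### A.7. Proofs of Propositions 6 and 7

*Proof of Proposition 6.* Let $\mathrm{kl}^+(a,a')=\mathrm{kl}(a,a')\mathbb I\{a'>a\}$. We first establish two inequalities for $x\in[q_0,q^*)$.

By left-continuity and (3), some $G\in\mathcal A_{\Theta(x)}(\Gamma)$ has $G(x)\ge\tau$. Call it the *witness* for $x$. By (4), $G(q)\ge\tau(q/x)^\alpha$ for $0<q\le x$. Data processing for the sell-out indicator gives

$$\int_0^{\Theta(x)}\mathrm{kl}^+\big(F(\Gamma(v)),\ \tau(\Gamma(v)/x)^\alpha\big)\,dv\le1.\tag{12}$$

Next, any $G\in\mathcal C$ with $b(G)\le x$ and $K(x,G)<\infty$ satisfies

$$\int_0^{\Theta(x)}K(\Gamma(v),G)\,dv\ge1.\tag{13}$$

Otherwise, follow $\Gamma$ until $\Theta(x)$, stay at $x$ for a sufficiently short positive time, and then move to $\bar z$. This path satisfies $\gamma\ge\Phi(\gamma)$. Minimality would force $\Gamma\le x$ beyond $\Theta(x)$, a contradiction.

*Part 1.* Choose $\xi_0<1$ with $\tau\xi_0^\alpha>F(x)$. By (12), for any $y\in[q_0,x]$, the path spends time at most $1/\mathrm{kl}(F(x),\tau\xi_0^\alpha)$ in $[\xi_0y,y]$. Hence $\Theta(x)-\Theta(y)=O(1)$ as $q_0\to0$, for each fixed $y\in(0,x]$.

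Fix $\varepsilon\in(0,1)$ and $y\in(0,x]$ with $F(y)\le\varepsilon$. Integrate (12) at level $x'$ against $dx'/x'$ over $[q_0,y]$, and keep only the times with $\Gamma(v)\le\varepsilon y$. This gives

$$\Theta(\varepsilon y)\int_\varepsilon^1\mathrm{kl}^+(\varepsilon,\tau\xi^\alpha)\frac{d\xi}\xi\le\log(y/q_0).$$

As $\varepsilon\to0$, the integral increases to $\int_0^1-\log(1-\tau\xi^\alpha)\,d\xi/\xi=\mathrm{Li}_2(\tau)/\alpha$. This proves the upper bound.

For the lower bound, let $f\le B$. For $q\le x'\le x$, direct evaluation gives

$$K(q,G_{x'})\le-\log(1-\tau(q/x')^\alpha)+e(q),\qquad e(q)=\int_0^qB\log^+\frac{B\bar z^\alpha}{\alpha\tau z^{\alpha-1}}\,dz.$$

Here $e(q)=O(q\log(1/q))$ as $q\to0$. Integrating (13) with $G=G_{x'}$ against $dx'/x'$ over $[q_0,y]$ yields

$$\log(y/q_0)\le\Theta(y)\Big[\frac{\mathrm{Li}_2(\tau)}\alpha+\sup_{q\le y}e(q)\log(y/q)\Big].$$

The supremum tends to zero with $y$, which proves the lower bound.

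*Part 2.* For $q\le x$, the distributions $F$ and $G_x$ have the same conditional law on $[0,q)$. Also $G_x(q)=\tau F(q)/F(x)>F(q)$. The integrands in (12) and in (13) with $G=G_x$ therefore coincide, and equality follows.

*Part 3.* Put $\Delta(x)=\tau-F(x)$. Multiply the measure $F$ by $\tau/F(x)$ on $[0,x]$ and by $(1-\tau)/(1-F(x))$ above $x$. The result lies in $\mathcal C$, has ceiling $x$, and has divergence $\mathrm{kl}(F(x),\tau)$ from $F$. By (13),

$$\Theta(x)\ge1/\mathrm{kl}(F(x),\tau)\sim2\tau(1-\tau)/\Delta(x)^2.$$

For the upper bound, fix $\varepsilon\in(0,1)$. Choose $q_0<a<a'<q^*$ so that $f$ varies by a factor of at most $1+\varepsilon/2$ on $[a,q^*]$. The witness $G$ for $x$ satisfies $K(a',G)\le1/(\Theta(x)-\Theta(a'))\to0$ as $x\uparrow q^*$. By Pinsker's inequality, $G(a)\to F(a)$ and $G(a')\to F(a')$. Concavity then gives, for $x$ near $q^*$,

$$G(x)-G(q)\le(1+\varepsilon)(F(x)-F(q))\qquad(a'\le q\le x).$$

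Thus $G(q)-F(q)\ge\Delta(x)-\varepsilon\Delta(q)$. This is at least $(1-\sqrt\varepsilon)\Delta(x)$ on the band of orders with $\Delta(x)\le\Delta(q)\le\Delta(x)/\sqrt\varepsilon$. Since $K(q,G)\ge\mathrm{kl}(F(q),G(q))$ and the total evidence against the witness is at most one, the time spent in this band is at most

$$(1+o(1))\,\frac{2\tau(1-\tau)}{(1-\sqrt\varepsilon)^2\Delta(x)^2}.$$

Summing over successive bands multiplies the bound by $(1+o(1))/(1-\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎

*Proof of Proposition 7.* Let $G\in\mathcal C$. There is nothing to prove if $b(G)=\bar z$, so suppose $b(G)<\bar z$ and $q_0\rho^m\le b(G)<q_0\rho^{m+1}$. By (4), $G(q_0\rho^l)\ge\tau\beta^{m+1-l}$ for $0\le l\le m$. The ramp exceeds $b(G)$ only if all orders at these levels sell out. This has probability at most

$$(1-\tau\beta^{m+1})^{n_0}\prod_{l=1}^m(1-\tau\beta^l)\le\prod_{l=1}^\infty(1-\tau\beta^l).$$

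The inequality uses $n_0\ge\sum_{l\ge0}\beta^l$ and $(1-a)^u\le1-ua$ for $a,u\in[0,1]$. Finally,

$$\sum_{l\ge1}-\log(1-\tau\beta^l)\ge\int_1^\infty-\log(1-\tau\beta^u)\,du=\frac{\mathrm{Li}_2(\tau\beta)}{\log(1/\beta)}\ge L,$$

so the probability is at most $\omega$. ∎
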